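# A Light Cone for DDPM: What the Polynomial Mixer with Local Attention Can Generate at a Fixed Final Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-time diffusion backbones combine local windows with a small pooled state, such as that of the Polynomial Mixer (PoM). One call to such a network moves little information, but a sampler makes many calls, so more steps might make up for the missing attention. We prove that for the DDPM sampler they do not. Assume tokens on a grid, bounded predictions, windows of fixed radius, a state of $m$ bits per step, and a fixed final signal-to-noise ratio. Then, whatever the weights and the number of steps, the generated law is within $\varepsilon$ per token of a mixture of $2^{O(m)}$ laws that are independent across blocks of constant size. Conversely, every such mixture can be generated in one step, with windows as large as the blocks. Without a state, correlations decay exponentially outside a light cone, whose radius we determine up to a logarithm. Under the same assumptions, mirror-symmetric textures need a state linear in the number of tokens. The cause is the injected noise: in exact arithmetic, DDIM with nearest-neighbor windows, no state and enough steps generates every finitely supported law.

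## 1. Introduction

High resolution images and long videos have more tokens than attention can afford. The Polynomial Mixer of Picard and Dufour [1] replaces pairwise interactions by one pooled state that all tokens write to and read from. Its extended version [2] reports that adding local attention closes the gap with full attention in language modeling. Image generators such as SANA [3] also pair a pooled state with local mixing. The question behind these designs is what they give up.

The universality theorem in [1] does not answer it, since the network there may grow with the sequence length. Communication lower bounds do not answer it either. They apply to one forward pass, whereas a diffusion model is iterated. After $T$ steps, windows of radius $r$ span a distance $rT$, and a state of $m$ bits has carried $mT$ bits. With enough steps, both bottlenecks seem to disappear.

We show that they remain when the sampler injects noise. What limits communication is then the final signal-to-noise ratio (SNR) $\tau$, and the number of steps plays no role. The proof needs no accuracy of the score and no continuity of the network, so it covers every training method.

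For denoisers with bounded predictions on a grid of tokens, our contributions are:

- ✓ We characterize the laws that DDPM generates at a fixed final SNR with local windows and an $m$-bit state, up to a small per-token error and constant factors in the window radius and in $m$ (Theorem 1).
- ✓ We show that without a state the range of correlations is at most of order $rw\tau$, where $w$ is the number of tokens in a window. This is sharp up to a logarithm (Theorem 4).
- ✓ We deduce that, at fixed $r$ and $\tau$, mirror-symmetric textures need a state linear in the image size, and motionless textured videos need a state linear in the frame size (Corollary 6).
- ✓ We prove that DDIM in exact arithmetic has none of these limits (Theorem 7).

These are statements about scaling with the resolution. Their constants are polynomial but large.

## 2. Related Work

**Diffusion.** We write DDPM [4] in the coordinates of stochastic localization [6]. Montanari [6] observes experimentally that convolutional denoisers miss global correlations. Other works study local approximations of the score [7, 8] and when they break down [9]. The laws representable with bounded windows are studied for masked diffusions in [10]. Liu [11] shows that diffusions with inexact scores can carry out general computation. We know of no earlier limit for Gaussian diffusion with windows and a pooled state that is uniform in both the weights and the number of steps.

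**Efficient mixers.** Communication arguments bound what transformers [12] and hybrid sequence models [13] compute in one pass. Applied to a sampler, such arguments count all $mT$ transmitted bits, and become empty for large $T$.

**Entropy methods.** Eldan and Gross [14] and Austin [15] approximate measures of low complexity by mixtures of product measures. Our light cone is a stochastic analogue of the Lieb–Robinson bound [16]. Its proof adapts Lacker's hierarchy of relative entropies [17], in the set-indexed form that Lacker, Yeung and Zhou [18] relate to first-passage percolation. To handle the state, we combine Maurey's sampling argument [19] with the idea that noise regularizes rough drifts [20]. The way we hide half of the noise and delay the drift is, to our knowledge, new.

## 3. Hybrid Polymorphers

Tokens lie in $\mathbb R^d$ and are indexed by the grid $\Lambda=\{1,\dots,N\}^\nu$, with $n=N^\nu$ and the $\ell^\infty$ distance. For an integer $r\ge1$, the window $\mathcal N_i$ is the set of sites within distance $r$ of $i$. It has at most $w=(2r+1)^\nu$ sites. We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$. Implicit constants and polynomials depend only on $\nu$ and $d$.

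An **$(r,m)$-hybrid denoiser** is a map of the form
$$f_i(y)=g_i\big(y_{\mathcal N_i},S\big)\in\mathbb B,\qquad S=S(y)\in\{0,1\}^m,$$
where the $g_i$ and $S$ are arbitrary measurable functions.

This covers the networks of interest. A Polynomial Mixer computes
$$\mathrm{PoM}(X)=W_o\big[\sigma(W_sX)\circ H(X)\mathbf 1^\top\big],$$
so tokens interact only through the pooled vector $H(X)$. Consider $L$ layers, each a PoM, a local attention or a convolution of radius $r_0$, with any token-wise layers and positional encodings in between. Once the pooled vectors are fixed, output $i$ depends only on inputs within distance $Lr_0$. If the pooled vectors are stored in $m$ bits in total and the prediction is clipped, the network is $(Lr_0,m)$-hybrid. The same holds for linear attention and for global register tokens.

### 3.1. Sampling with noise

For a noisy sample $x=\alpha x_0+\gamma\xi$, let $t=\alpha^2/\gamma^2$ be the SNR and put $Y=\alpha x/\gamma^2$. In these coordinates, ancestral DDPM sampling on a schedule $0=t_0<\dots<t_T$ reads
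$$Y_0=0,\qquad Y_{k+1}=Y_k+\Delta_kf^k(Y_k)+\sqrt{\Delta_k}\,\xi_k,\qquad \widehat X=f^T(Y_T).\tag{1}$$
Here $\Delta_k=t_{k+1}-t_k$, the $\xi_k$ are independent standard Gaussians, and $f^k$ predicts the clean sample.

We call (1) an **$(r,m,\tau)$-sampler** if $t_T\le\tau$ and each $f^k$ is $(r,m)$-hybrid, with local maps $g^k_i$ and state $S_k$. The denoisers at different steps may be unrelated. We even allow $S_k$ to depend on the whole history $Y_0,\dots,Y_k$. Predictions bounded by $B$ instead of 1, as with guidance, amount after rescaling to replacing $\tau$ by $B^2\tau$.

We compare laws on $\mathbb B^\Lambda$ by the per-token transport distance
$$\bar d(\mu,\mu')=\inf_{X\sim\mu,\ X'\sim\mu'}\ \frac1n\sum_i\mathbb E|X_i-X'_i|.$$
Cut $\Lambda$ into *blocks* of side $R$ along a regular grid, with smaller blocks at the far faces. Let $\mathcal M(R,M)$ be the set of mixtures of at most $2^M$ laws, each of which makes the blocks independent.

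### 3.2. Theoretical analysis

**Theorem 1 (What hybrid samplers generate).** *Let $r,\tau\ge1$ and $0<\varepsilon<1$. There are*
$$R=O\Big(\frac r\varepsilon\big(w\tau+\log\tfrac1\varepsilon\big)\Big)\qquad\text{and}\qquad C\le\mathrm{poly}(r,\tau,1/\varepsilon)$$
*with the following property. For every $N$, every $m$ and every number of steps, the output law of any $(r,m,\tau)$-sampler is within $\varepsilon$ in $\bar d$ of a law in $\mathcal M(R,Cm)$.*

*Conversely, for any $R$ and $m$, every law in $\mathcal M(R,m)$ is the output law of an $(R,m,1)$-sampler with $T=1$.*

The proof rests on two lemmas about diffusions. A *local drift* is a progressively measurable $b$ such that $b_i(t)$ depends only on the paths of the sites in $\mathcal N_i$ up to time $t$. It is *bounded by $B$* if $|b_i|\le B$ for all $i$. We write $Q_b$ for the law of $dX=b\,dt+dW$ with $X(0)=0$. A subscript $v\subset\Lambda$ denotes the marginal on the paths of the sites in $v$.

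The first lemma says that a change of drift is felt only nearby.

**Lemma 2 (Light cone).** *Let $b$ be a local drift bounded by $B$, on a time interval of length at most $\tau$. Let $P$ be the law of a process with $dX=(b+e)\,dt+dW$ and $X(0)=0$, where $e$ is any adapted process with $\mathbb E\int|e|^2dt<\infty$. For every $v\subset\Lambda$ there are weights $x_j\in[0,1]$ such that*
$$\mathrm{KL}\big(P_v\,\|\,(Q_b)_v\big)\le\sum_jx_j\,\mathbb E\!\int|e_j|^2dt$$
*and, for every integer $\ell\ge1$,*
$$\sum_{j:\ \mathrm{dist}(j,v)\ge\ell r}x_j\le|v|\,2^{-\ell}e^{4B^2w\tau}.$$

The second says that a bounded number of the $T$ states is enough to replace the sampler by a local diffusion.

**Lemma 3 (Averaging the state).** *Fix an $(r,m,\tau)$-sampler with $\tau\ge1$, and an integer $K\ge2$. There are a continuous process $X$ on $[0,t_T]$ with $X(t_T)=Y_T$, and a record $U$ of the states at $4\tau K^3$ or fewer fixed steps, including $S_T$, with the following property. For each value $u$ there is a local drift $b^u$ bounded by 2 such that the laws $P^u=\mathrm{Law}(X\mid U=u)$ satisfy*
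$$\mathbb E\,\mathrm{KL}\big(P^U\,\|\,Q_{b^U}\big)\le54\,w\tau\Big(\frac nK+K^3m\Big).$$

The bound on $b^u$ does not depend on $K$. This lets us choose the block size first and the accuracy of the averaging afterwards. Both lemmas are proved in the appendices. We also use three standard facts.

**(G) Girsanov and innovations [21, 22].** Let $b$ be bounded and progressively measurable. Suppose $dX=\beta\,dt+dW$ and $X(0)=0$, with $\mathbb E\int|\beta|^2dt<\infty$. In any smaller filtration $(\mathcal G_t)$ to which $X$ is adapted, $X$ is a Brownian motion with drift $\mathbb E[\beta_t\mid\mathcal G_t]$, and
$$\mathrm{KL}(\mathrm{Law}(X)\,\|\,Q_b)\le\tfrac12\,\mathbb E\!\int\big|\mathbb E[\beta_t\mid\mathcal G_t]-b(t,X)\big|^2dt.$$
Equality holds for the filtration generated by $X$. Every law with finite entropy relative to $Q_b$ arises in this way.

**(M) Marton [23].** If $Q$ is a product law, then any $P$ can be coupled with $Q$ so that $\sum_a\Pr(X_a\ne X'_a)^2\le\frac12\mathrm{KL}(P\|Q)$, where $a$ indexes the factors.

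**(F) Finner [24].** If $F_i\ge0$ are functions of independent variables, and each variable enters at most $w$ of them, then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^w)^{1/w}$.

*Proof of Theorem 1.* Choose an integer $\ell=O(w\tau+\log(1/\varepsilon))$ so large that, with $R=\lceil8\nu(\ell+2)r/\varepsilon\rceil$,
$$8\tau\,2^{-\ell}e^{16w\tau}\le\frac{\varepsilon^2}{16R^\nu}.$$
Then put $K=\lceil6912\,w\tau R^\nu/\varepsilon^2\rceil$ and $C=\max\{4\tau K^3,\ K^4d\log_2(3/\varepsilon)\}$.

If $m>n/K^4$, round each output token to an $\varepsilon$-net of $\mathbb B$ with at most $(3/\varepsilon)^d$ points. The result is a mixture of at most $2^{Cm}$ point masses, and we are done. So assume $m\le n/K^4$ and apply Lemma 3.

*Cutting the drift.* Let $\Gamma$ be the set of sites whose window meets another block. Let $Q^u$ be the law of the diffusion whose drift is $b^u$ outside $\Gamma$ and zero on $\Gamma$. Under $Q^u$ the blocks are independent.

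Let $v$ be the set of sites at distance at least $\ell r$ from $\Gamma$, and let $v^\circ=\{i:\mathcal N_i\subset v\}$. Every site outside $v^\circ$ lies within $(\ell+2)r$ layers of a cut. There are at most $N/R$ cuts per axis, so
$$|\Lambda\setminus v^\circ|\le2\nu(\ell+2)r\,n/R\le\varepsilon n/4.$$

*Comparing the laws on $v$.* By (G), the drift under $P^u$ is $b^u+e^u$, where $\mathbb E\int|e^u|^2dt=2\,\mathrm{KL}(P^u\|Q_{b^u})$. It differs from the drift of $Q^u$ by $e^u+b^u\mathbf 1_\Gamma$. Lemma 2 with $B=2$ gives
$$\mathrm{KL}(P^u_v\,\|\,Q^u_v)\le4\,\mathrm{KL}(P^u\,\|\,Q_{b^u})+8\tau n\,2^{-\ell}e^{16w\tau}.$$
Averaging over $U$ and using Lemma 3,
$$\mathbb E\,\mathrm{KL}(P^U_v\,\|\,Q^U_v)\le\frac{432\,w\tau n}K+\frac{\varepsilon^2n}{16R^\nu}\le\frac{\varepsilon^2n}{8R^\nu}.$$

*Coupling.* Given $U=u$, apply (M) with one factor per block, to couple $X\sim P^u$ with $X'\sim Q^u$. Call a block bad if $X$ and $X'$ differ on its intersection with $v$. The squared block sizes sum to at most $R^\nu n$. By Cauchy–Schwarz and Jensen, the expected number of sites in bad blocks is at most
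$$\Big(\tfrac12R^\nu n\;\mathbb E\,\mathrm{KL}(P^U_v\|Q^U_v)\Big)^{1/2}\le\varepsilon n/4.$$

Define $\widehat X'_i=g^T_i(X'_{\mathcal N_i}(t_T),S_T)$ for $i\in v^\circ$, where $S_T$ is read from $U$, and $\widehat X'_i=0$ elsewhere. The window of a site in $v^\circ$ lies in its own block. The blocks of $\widehat X'$ are therefore independent given $U$, and its law belongs to $\mathcal M(R,Cm)$. Moreover $\widehat X'_i=\widehat X_i$ whenever $i\in v^\circ$ and its block is not bad. The expected fraction of other sites is at most $\varepsilon/2$, and each costs at most 2.

*Converse.* Take $t_1=1$ and $f^0=0$, so that $Y_1$ is pure noise. Each Gaussian token determines two independent uniform variables. The state uses the first variable of one fixed token to draw the mixture component. Each block then uses the second variable of one of its tokens to draw its content from that component. All sites of the block see this token within radius $R$. ∎

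## 4. Diffusion without a state

When $m=0$, we can bound correlations directly and show that the bound has the right order.

**Theorem 4 (Radius of the light cone).**

*(a) Let $\ell\ge1$ be an integer and let $A,A'\subset\Lambda$ be at distance at least $2(\ell+2)r$. For every $(r,0,\tau)$-sampler, with any number of steps, the mutual information satisfies*
$$I(\widehat X_A;\widehat X_{A'})\le w\tau\,(|A|+|A'|)\,2^{-\ell}e^{4w\tau}.$$

*(b) Suppose that $w\tau$ exceeds a constant and $N\ge rw\tau$. Then some $(r,0,\tau)$-sampler outputs, at two sites at distance $\Omega\big(rw\tau/\log(w\tau)\big)$, uniform signs that agree with probability at least $0.99$.*

*Proof.* (a) Interpolate (1) in continuous time. This gives a diffusion $P$ with a local drift bounded by 1. Let $v$ be the union of the windows of the sites in $A\cup A'$. Let $Q$ be obtained by setting the drift to zero at all sites at distance at least $\ell r$ from $v$.

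The sites at distance less than $(\ell+2)r$ from $A$, and those at distance less than $(\ell+2)r$ from $A'$, form two disjoint sets. Each evolves autonomously under $Q$, so the outputs on $A$ and $A'$ are independent under $Q$. Hence the mutual information is at most $\mathrm{KL}(P_v\|Q_v)$, and Lemma 2 gives the bound.

(b) Put $s=\lceil r/2\rceil$ and $a=72\log(w\tau)$. Use steps of equal length $\Delta=a/s^\nu$, and take $T=\lfloor\tau/\Delta\rfloor$. Place adjacent cubes $D_0,\dots,D_{T-1}$ of side $s$ along one axis. Every site of $D_c$ sees all of $D_c$ and $D_{c-1}$.

Let $M_c$ be the average of the first coordinate of $Y$ over $D_c$, divided by $\Delta$, and set $M_{-1}=M_0$. All sites of $D_c$ predict, in their first coordinate,
$$\tfrac13\mathrm{sign}(M_{c-1})-M_c,$$
clipped to $[-1,1]$, with $\mathrm{sign}(0)=0$. All other predictions are zero. A step adds to $M_c$ this prediction and a noise $\eta\sim N(0,1/a)$.

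With probability at least $1-2T^2e^{-a/18}\ge0.99$, all these noises satisfy $|\eta|<1/3$. On this event, induction shows that $|M_c|\le2/3$, that clipping never occurs, and that each step replaces $M_c$ by $\frac13\mathrm{sign}(M_{c-1})+\eta$. The random sign of $M_0$ after the first step is therefore kept in $D_0$ and advances by one cube per step.

Let the sites of $D_c$ output $\mathrm{sign}(M_c)$. The outputs on $D_0$ and $D_{T-1}$ are uniform by symmetry, and they agree on the event above. Corresponding sites of these cubes are at distance $(T-1)s=\Omega(rw\tau/\log(w\tau))$. ∎

For stationary sequences, Theorem 1 recovers a classical class of ergodic theory.

**Corollary 5.** *Let $\nu=1$, and let $\mu$ be a stationary ergodic process with values in a finite subset of $\mathbb B$, with $N$-token marginals $\mu_N$. The following are equivalent.*

1. *For every $\varepsilon>0$ there are $r$ and $\tau$ such that, for all large $N$, the output of some $(r,0,\tau)$-sampler is within $\varepsilon$ of $\mu_N$.*
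2. *$\mu$ is a Bernoulli process, that is, a stationary coding of an i.i.d. process.*

*Proof.* By Theorem 1, statement 1 holds exactly when, for every $\varepsilon$, there is an $R$ such that $\mu_N$ is within $\varepsilon$ of $\mathcal M(R,0)$ for all large $N$.

For $R'>R$, a law in $\mathcal M(R,0)$ is within $R/R'$ of $\mathcal M(R',0)$: set to zero the blocks that are split by the coarser grid. Replacing the law of each block by the corresponding marginal of $\mu$ at most doubles the distance to $\mu_N$. So statement 1 says that the independent concatenation of the $R'$-token marginals of $\mu$ tends to $\mu$ in $\bar d$ as $R'\to\infty$. This is almost block independence, which Shields [25] proved equivalent to statement 2. ∎

## 5. Image and video generation

We apply Theorem 1 to two laws with tokens in $\{\pm e_1\}$ and $N$ even.

- In the **mirror texture**, one half of the grid consists of independent uniform signs and the other half is its reflection.
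- In the **motionless video**, the last axis is time, and all frames equal the same frame of $N^{\nu-1}$ independent uniform signs.

One attention head that copies from a prescribed position generates either law.

**Corollary 6.** *For $r,\tau\ge1$ there is $C'\le\mathrm{poly}(r,\tau)$ such that the following holds for $N\ge C'$ and any number of steps. An $(r,m,\tau)$-sampler within $1/100$ of the mirror texture has $m\ge n/C'$. One within $1/100$ of the motionless video has $m\ge N^{\nu-1}/C'$.*

*Proof.* By Theorem 1 with $\varepsilon=1/100$, some law in $\mathcal M(R,Cm)$ is within $1/50$ of the target. Replace its tokens by the signs of their first coordinates. Under an optimal coupling, the expected number of wrong signs is at most $n/50$. Assume $N\ge6R$.

We pick two sets $A,A'$ that share no block, on which the target has identical contents, and which together carry at most $0.06|A|$ wrong signs in expectation.

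- For the mirror, let $A$ be the sites whose coordinate along the reflected axis is at most $N/2-R$, and let $A'$ be its reflection. Then $|A|\ge n/3$.
- For the video, split the frames into pairs at distance $N/2$, and take the pair with the fewest expected errors.

Let $V,V'$ be the generated signs on $A,A'$. They are independent given the mixture component, so $I(V;V')\le Cm$ bits. On the other hand, $V$ differs in expectation in at most $0.06|A|$ places both from a uniform string and from $V'$. With $h_2$ the binary entropy, Fano's inequality gives
$$I(V;V')=H(V)-H(V\mid V')\ge|A|\big(1-2h_2(0.06)\big)\ge|A|/3.\qquad∎$$

In a PoM layer, every token is multiplied with every entry of the state. At fixed precision, window and final SNR, the mirror texture therefore costs $\Omega(n^2)$ operations per step, as attention does.

### 5.1. Deterministic sampling

For noise levels $\sigma_0>\dots>\sigma_T>0$ and $\rho_k=\sigma_{k+1}/\sigma_k$, the DDIM sampler [5] is
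$$x_0=\sigma_0\xi,\qquad x_{k+1}=\rho_kx_k+(1-\rho_k)f^k(x_k),\qquad\widehat X=f^T(x_T).$$

**Theorem 7 (No light cone without noise).** *For any such schedule with $T\ge N$, every finitely supported law on $\mathbb B^\Lambda$ is the exact output law of DDIM with suitable $(1,0)$-hybrid denoisers.*

*Proof.* Number the support points $1,\dots,M$. At step $k$, a site can store any symbol $a\in\{0,\dots,M\}$. It chooses its prediction in $[0,1)e_1$ so that its new first coordinate equals $(1-\rho_k)a/(M+1)$ modulo $1-\rho_k$. Its neighbors can read $a$ at the next step.

At step 0, one site uses its Gaussian value to draw an index with the target probabilities and stores it. All other sites store 0. At each later step, every site stores the largest symbol in its window. After $N$ steps all sites hold the index, and the last prediction outputs the corresponding support point. ∎

The construction stores messages in low-order digits, which the noise of DDPM erases. It needs few symbols when little has to be stored. For the motionless video, each pixel can propagate its own sign through time with three symbols.

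## 6. Discussion

With bounded predictions and a fixed final SNR, the two parts of a hybrid Polymorpher have separate roles under DDPM. The windows create dependence inside blocks of bounded size. The state selects one of $2^{O(m)}$ such laws. Adding steps enlarges neither the blocks nor the mixture beyond the bounds of Theorem 1.

The results have the following limits.

- The range $rw\tau$ exceeds the size of present images for usual values of $r$ and $\tau$. The theorems describe growth with the resolution, and do not predict a failure at a given one.
- The converse in Theorem 1 enlarges the window from $r$ to $R$. Like the other constructions, it concerns the communication pattern, and does not bound the size of the token-wise networks.
- State-space scans give each token a different state and are not covered.
- The experiments of [1] use deterministic samplers, for which Theorem 7 shows that no bound uniform in the weights and the number of steps can hold. Whether training ever finds the freedom that these samplers offer is an open question.

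## A. Proof of Lemma 2

Write $Q=Q_b$, and assume that the time interval is $[0,\tau]$. For $A\subset\Lambda$, let $\mathcal F^A_t$ be generated by the paths of the sites of $A$ up to time $t$. Let $H_A(t)$ be the relative entropy of $P$ with respect to $Q$ on $\mathcal F^A_t$. It is finite by (G), and $H_A(0)=0$.

Under $Q$, the process $X_A$ has the bounded drift $\mathbb E_Q[b_i\mid\mathcal F^A_t]$ in its own filtration. The equality case of (G) shows that $H_A$ is absolutely continuous and that, for almost every $t$,
$$
\begin{aligned}
H_A'(t)&=\tfrac12\sum_{i\in A}\mathbb E_P\big|\mathbb E_P[b_i+e_i\mid\mathcal F^A_t]-\mathbb E_Q[b_i\mid\mathcal F^A_t]\big|^2\\
&\le\sum_{i\in A}\mathbb E|e_i(t)|^2+\sum_{i\in A}\mathbb E_P\big|\mathbb E_P[b_i\mid\mathcal F^A_t]-\mathbb E_Q[b_i\mid\mathcal F^A_t]\big|^2 .
\end{aligned}
$$

The variable $b_i(t)$ is $\mathcal F_t^{A\cup\mathcal N_i}$-measurable and has norm at most $B$. Apply Pinsker's inequality to the two conditional laws given $\mathcal F^A_t$, and then the chain rule. The $i$-th term of the last sum is at most $2B^2(H_{A\cup\mathcal N_i}-H_A)$. With $\lambda=2B^2$, we obtain
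$$H_A'\le\lambda\sum_{i\in A}\big(H_{A\cup\mathcal N_i}-H_A\big)+\sum_{i\in A}\mathbb E|e_i(t)|^2.\tag{2}$$

The first term is the generator of a Markov chain $(A_t)$ on subsets of $\Lambda$, in which each member $i$ adds $\mathcal N_i$ to the set at rate $\lambda$. Start the chain at $A_0=v$ and put $x_j(t)=\Pr(j\in A_t)$. The semigroup of the chain has nonnegative entries, so (2) integrates to
$$H_v(\tau)\le\int_0^\tau\sum_jx_j(\tau-t)\,\mathbb E|e_j(t)|^2\,dt.$$
The set only grows, so the first claim holds with $x_j=x_j(\tau)$.

A site $j$ can only be added by a member of $\mathcal N_j$, so $x_j'(t)\le\lambda\sum_{i\in\mathcal N_j}x_i(t)$. Hence $x\le e^{\lambda\tau G}\mathbf 1_v$ entrywise, where $G_{ji}=\mathbf 1\{i\in\mathcal N_j\}$. The vector $G^l\mathbf 1_v$ has total mass at most $|v|w^l$, and it vanishes at distance more than $lr$ from $v$. Therefore
$$\sum_{j:\ \mathrm{dist}(j,v)\ge\ell r}x_j\le|v|\sum_{l\ge\ell}\frac{(\lambda w\tau)^l}{l!}\le|v|\,2^{-\ell}e^{2\lambda w\tau}.\qquad∎$$

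## B. Proof of Lemma 3

There are two difficulties: the maps $g^k_i$ may be discontinuous, and the state may change at every step. We smooth the maps by hiding half of the noise. We then delay the drift, so that the state enters only through time averages.

Let $W^1,W^2$ be independent Brownian motions in $(\mathbb R^d)^\Lambda$, each with variance $1/2$ per unit time. Realize the sampler as
$$Y(t)=\int_0^t\beta\,ds+W^1(t)+W^2(t),\qquad\beta(t)=f^k(Y(t_k))\ \text{ for }t\in[t_k,t_{k+1}).$$

Group the steps greedily into *epochs*. Each epoch takes as many consecutive steps as fit in a length $1/K$, and at least one. Two consecutive epochs have total length more than $1/K$, so there are at most $2\tau K+1\le3\tau K$ epochs.

Steps 1 to 4 concern one epoch. We shift time so that it is $[0,h]$, and restart $W^1$ and $W^2$ from zero. Let $y$ be the value of $Y$ at its start, and let $\mathcal F_0$ contain everything that happened before.

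**Step 1: delaying the drift.** Cut the epoch into equal pieces $I_1,\dots,I_K$. Let $a_j$ be the average of $\beta$ on $I_j$, and put $a_0=0$. Define
$$\tilde\beta(t)=a_{j-1}+\beta(t)\,\mathbf 1\{j=K\}\qquad(t\in I_j).$$
This process is adapted and satisfies $\int_0^h\tilde\beta=\int_0^h\beta$. At every site, $\tilde\beta$ and $\beta-\tilde\beta$ have norm at most 2. Set
$$V(t)=W^1(t)+\int_0^t\tilde\beta\,ds,\qquad Z(t)=W^2(t)+\int_0^t(\beta-\tilde\beta)\,ds.$$
Then
$$Y(t)=y+V(t)+Z(t),\qquad Z(h)=W^2(h)=:\zeta.$$
By (G), conditionally on $\mathcal F_0$,
$$\mathrm{KL}\big(\mathrm{Law}(V,Z)\,\|\,\mathrm{Law}(W^1,W^2)\big)\le8nh.\tag{3}$$
We will reveal $\zeta$ and the path of $V$, and keep the rest of $Z$ hidden.

**Step 2: recording a few states.** For a step $k$ of the epoch, let $\gamma_k$ be the law of $W^2(t_k)$ given $W^2(h)=\zeta$. It is a Gaussian product measure over the sites, and its factor at site $j$ depends only on $\zeta_j$. For a state value $s$, define
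$$\bar g^k_i(s)=\int g^k_i\big((y+V(t_k)+z)_{\mathcal N_i},s\big)\,\gamma_k(dz).$$
This lies in $\mathbb B$, and depends only on $s$ and on the restrictions of $y$, $\zeta$ and $V(t_k)$ to $\mathcal N_i$.

Let $k(t)$ be the step that contains time $t$. For $1\le j<K$, let $\bar a_j$ be the average of $\bar g^{k(t)}(S_{k(t)})$ over $t\in I_j$. Let $\hat a_j$ be the average of the same quantity over $K$ independent uniform times in $I_j$. Averaged over these times,
$$\mathbb E|\hat a_j-\bar a_j|^2\le n/K.\tag{4}$$
Fix deterministic times for which (4) holds. At the end of $I_j$, *record* the $K$ states used in $\hat a_j$. Put $\hat a_0=\bar a_0=0$.

Let $\mathcal G_t$ be generated by $\mathcal F_0$, by $\zeta$, by the path $V|_{[0,t]}$ and by the states recorded up to time $t$. For $t\in I_j$, the vector $\hat a_{j-1}$ is $\mathcal G_t$-measurable.

**Step 3: the hidden noise smooths the denoiser.** We claim that for every step $k$ of the epoch with $t_k\le t$,
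$$\mathbb E\,\Big|\mathbb E\big[g^k(Y(t_k),S_k)-\bar g^k(S_k)\,\big|\,\mathcal G_t\big]\Big|^2\le\eta:=2w\Big(\frac{8n}K+K^2m\Big).\tag{5}$$

If the epoch is a single step, then $t_k=0$ and the difference vanishes. Otherwise $h\le1/K$. Let $\rho$ be the conditional law of $(Z(t_k),S_k)$ given $\mathcal G_t$. Let $\pi$ be the product of $\gamma_k$ with the uniform law on $\{0,1\}^m$.

By (3) and the chain rule, the law of $Z(t_k)$ given $\mathcal F_0$, $\zeta$ and $V|_{[0,t]}$ has expected entropy at most $8nh$ relative to $\gamma_k$. Conditioning further on the at most $K(K-1)$ states recorded in this epoch adds at most their entropy. Including $S_k$ adds at most $m\log2$. Thus
$$\mathbb E\,\mathrm{KL}(\rho\,\|\,\pi)\le8n/K+K^2m.\tag{6}$$

Now condition on $\mathcal G_t$, and put
$$D_i(z,s)=g^k_i\big((y+V(t_k)+z)_{\mathcal N_i},s\big)-\bar g^k_i(s).$$
For fixed $s$, each $D_i$ is centered under $\gamma_k$ and depends only on $z_{\mathcal N_i}$. For any $\theta\in(\mathbb R^d)^\Lambda$, the variable $\langle\theta_i,D_i\rangle$ ranges over an interval of length at most $2|\theta_i|$. Each site belongs to at most $w$ windows, so (F) and Hoeffding's lemma give
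$$\mathbb E_{\gamma_k}e^{\langle\theta,D\rangle}\le\prod_i\Big(\mathbb E_{\gamma_k}e^{w\langle\theta_i,D_i\rangle}\Big)^{1/w}\le e^{w|\theta|^2/2}.$$
Averaging over $s$, the same bound holds under $\pi$. The Donsker–Varadhan inequality then gives
$$\langle\theta,\mathbb E_\rho D\rangle\le\mathrm{KL}(\rho\|\pi)+w|\theta|^2/2.$$
The choice $\theta=\mathbb E_\rho D/w$ yields $|\mathbb E_\rho D|^2\le2w\,\mathrm{KL}(\rho\|\pi)$. Together with (6), this proves (5).

**Step 4: the revealed drift is nearly local.** For $t\in I_j$, write
$$\tilde\beta(t)-\hat a_{j-1}=(a_{j-1}-\bar a_{j-1})+(\bar a_{j-1}-\hat a_{j-1})+\beta(t)\mathbf 1\{j=K\},$$
and take conditional expectations given $\mathcal G_t$. The first term is controlled by (5) and convexity, and the second by (4). The third has squared norm at most $n$, and is present for a time $h/K$. Hence
$$\sum_{j=1}^K\int_{I_j}\mathbb E\,\big|\mathbb E[\tilde\beta(t)\mid\mathcal G_t]-\hat a_{j-1}\big|^2dt\le3h\Big(\eta+\frac{2n}K\Big).\tag{7}$$

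Enlarge the filtration of the sampler by revealing all of $W^2$ on this epoch at its start. Then $W^1$ is still a Brownian motion and $\tilde\beta$ is still adapted. The enlarged filtration contains $(\mathcal G_t)$. So by (G), the drift of $V$ in $(\mathcal G_t)$ is $\mathbb E[\tilde\beta(t)\mid\mathcal G_t]$.

**Step 5: assembling the process.** Define $X$ on each epoch as follows.

- On $[0,h/2]$, it follows a standard Brownian bridge from $y$ to $y+\zeta$, drawn with fresh randomness. Given $\mathcal F_0$, this is a Brownian motion without drift. Adding the bridge to $\mathcal G_t$ changes none of the conditional expectations above.
- On $[h/2,h]$, it is given by $X(h/2+t/2)=y+\zeta+V(t)$. This has unit variance per unit time.

At the end of each epoch $X$ equals $Y$, so $X(t_T)=Y_T$. Let $U$ consist of all recorded states and $S_T$. It contains at most $3\tau K^3+1\le4\tau K^3$ states.

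Define $b^u$ to be zero on the first half of each epoch. On the part of the second half that corresponds to $I_j$, let $b^u=2\hat a_{j-1}$, with the recorded states read from $u$. The values $y$, $\zeta$ and $V(t_k)$ that enter $\hat a_{j-1}$ are read, site by site, from the past of $X$. So $b^u$ is a local drift bounded by 2.

Compare the law of $(X,U)$ with the reference law in which $U$ is uniform and $X\sim Q_{b^U}$. The drift $b^u$ uses only states that are already recorded. The reference can therefore be generated in time order, drawing each state uniformly when it is recorded. Apply the chain rule in this order.

- The first half of each epoch contributes zero.
- Each recorded state contributes at most $m\log2$.
- By (G), the pieces of the second half together contribute at most the left side of (7). The factor $1/2$ in (G) cancels against the variance $1/2$ of $W^1$.

The total relative entropy is at most
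$$3\tau\Big(\eta+\frac{2n}K\Big)+4\tau K^3m\le54\,w\tau\Big(\frac nK+K^3m\Big).$$
By the chain rule applied with $U$ first, this total is at least $\mathbb E\,\mathrm{KL}(P^U\|Q_{b^U})$. ∎
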